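# Censoring Can Replace Instruments in Simultaneous Tobit Models with Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies linear simultaneous equations in which some outcomes are censored and their observed values enter the other equations. The system is assumed to have a unique solution. The errors are independent of the regressors, but their distribution is unknown and they may be dependent across equations. Under either of two sets of conditions, each censored outcome adds one column to the classical rank condition of every other equation, as an excluded instrument would. In particular, a system whose outcomes are all censored is point identified without exclusion restrictions.

The first set of conditions allows every error distribution with full support. It requires continuous regressors, with arbitrarily small support, that shift the censored outcomes in linearly independent ways. It also requires a condition on the interaction matrix, which holds for almost every matrix and always holds when at most two outcomes are censored. The second set allows every coherent interaction matrix, a single binary regressor that shifts each censored outcome, and two-period panels with fixed effects. It excludes an exceptional class of error distributions, and we show that some exclusion is necessary. Under the second set, with bounded regressors and a compact parameter space, we construct $\sqrt n$-consistent and asymptotically normal M-estimators that involve no density estimation.

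## 1 Introduction

This paper asks what can be learned about jointly determined outcomes, some of them censored, when there are no instruments and the error distribution is unknown. Shukla, Dhar and Shalabh (2026) motivate censored regression under endogeneity by a labour supply problem. Hours $Y_1$ are bounded below and respond to the wage $Y_2$, while the wage responds to hours actually worked. Written as a system, this is

$$Y_1=\max(0,\ \gamma_{12}Y_2+b_1^\top X+\eta_1),\qquad Y_2=\gamma_{21}Y_1+b_2^\top X+\eta_2. \tag{1.1}$$

Their control function estimator requires an excluded instrument and a linear first stage with errors independent of the regressors. When $\gamma_{21}\ne0$, however, the reduced form of the wage has a kink. Their model corresponds to the triangular case $\gamma_{21}=0$.

We treat the simultaneous system itself, and find that the censoring is a source of identification. A change in $X$ moves probability between the boundary $\{Y_1=0\}$ and the interior. The direction along which the boundary absorbs probability is $(1,\gamma_{21})$. This direction can be recovered for every error distribution with full support, even if $X$ is one binary variable entering both equations, provided that it shifts hours. If $Y_2$ also has a floor, the second boundary reveals $\gamma_{12}$ under the conditions of Section 3.

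### 1.1 Literature review

The simultaneous Tobit model is due to Amemiya (1974), who worked with normal errors and the usual identifying restrictions. Gourieroux, Laffont and Monfort (1980) studied when it has a unique solution, and Blundell and Smith (1994) estimated a related model using instruments. The same equations arise in demand systems with corner solutions (Wales and Woodland, 1983) and in network games (Bramoullé, Kranton and D'Amours, 2014). Chesher, Kim and Rosen (2023) show that a single Tobit equation may be only partially identified even when an instrument is available.

The closest work is Mavroeidis (2021), from which we take the idea that a binding bound can identify a simultaneous effect. That analysis has one bounded variable and normal errors, and needs no regressor. Duffy and Mavroeidis (2026) dispense with normality in nonlinear systems. They require an invertible map from errors to outcomes, which censoring rules out, and obtain identification up to a rotation.

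Caetano, Caetano and Nielsen (2024) and Caetano, Caetano, Goff and Nielsen (2025) use bunching to identify the effect of a single treatment, under restrictions on the form of selection. A nonlinear first stage can also stand in for an instrument (Escanciano, Jacho-Chávez and Lewbel, 2016), but that device is unavailable with one binary regressor. We are not aware of an earlier result identifying a system of several censored equations without either instruments or a parametric error distribution.

Three of our tools have precedents. Comparing residuals after trimming them in the same way is the method of Honoré (1992) and Honoré and Powell (1994). Differentiating conditional distributions with respect to regressors is central to Matzkin (2008) and Berry and Haile (2018). Our criterion integrates a continuum of moment conditions, as in Bierens (1982) and Carrasco and Florens (2000).

### 1.2 Contribution

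Theorem 3.1 identifies the reduced form, including the direction attached to each boundary, for **every** error distribution with full support. It uses local variation in continuous regressors, a rank condition on their effects, and a generic condition on the interactions. It assumes no density, moments, symmetry or tail behaviour.

Theorem 3.2 reaches the same conclusion from as few as two regressor values, and in panels with fixed effects, for the error distributions that we call regular. These include the normal, Student and Cauchy distributions.

Under the conditions of either theorem, Theorem 3.3 gives a necessary and sufficient rank condition for each structural equation. The condition holds automatically when all endogenous regressors of the equation are censored. Theorem 3.4 provides $\sqrt n$ estimation in the setting of Theorem 3.2.

### 1.3 Mathematical Challenges

Censoring destroys the change-of-variables formula on which the theory of nonlinear simultaneous equations rests. Artificial re-censoring also fails in a system. Raising one floor can lift another outcome off its floor, by an amount that depends on an unobserved multiplier. We therefore use test functions supported on tubes that meet only one boundary.

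These tubes do not suffice for every error distribution. Exponential tails, for instance, can conceal a circulation of probability among the censoring regimes. To prove Theorem 3.1 we use all the regimes together. We show that observationally equivalent systems have reduced-form interaction matrices with the same principal minors, and we then remove the remaining ambiguity by a topological argument.

### 1.4 Organisation of the Paper

Section 2 sets out the model and the estimators. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model Description and Estimation Procedure

### 2.1 The Model

There are $G$ outcomes. Those in a nonempty set $C$, of size $q$, are censored at zero. The model is

$$Y_j=\max\Big(c_j,\ \sum_{k\ne j}\gamma_{jk}Y_k+b_j^\top X+\eta_j\Big),\qquad j=1,\dots,G, \tag{2.1}$$

where $c_j=0$ for $j\in C$ and $c_j=-\infty$ otherwise. Intercepts are absorbed in $\eta$, so $X\in\mathbb R^p$ contains no constant. Let $\Gamma=(\gamma_{jk})$ have zero diagonal, let $A=I-\Gamma$, and let $B$ have rows $b_j^\top$.

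A square matrix is a *P-matrix* if all its principal minors are positive. By Samelson, Thrall and Wesler (1958), $M$ is a P-matrix if and only if every vector $u$ has exactly one representation

$$u=s-Mt,\qquad s\ge0,\quad t\ge0,\quad s^\top t=0. \tag{2.2}$$

The vectors $s$ and $t$ are then continuous and piecewise linear in $u$.

**Assumption 2.1 (coherency).** $A$ is invertible and $(A^{-1})_{CC}$ is a P-matrix.

Define

$$\Pi=A^{-1}B,\qquad U=A^{-1}\eta,\qquad r_j=\frac{A^{-1}e_j}{(A^{-1})_{jj}}\quad(j\in C),$$

and let $R=(r_{kj})$ be the $G\times q$ matrix with columns $r_j$. A single subscript on a matrix selects rows, so $R_C$ is a P-matrix with unit diagonal.

The vector $AY-BX-\eta$ vanishes outside $C$. On $C$ it is nonnegative and orthogonal to $Y_C$. Hence (2.1) is equivalent to

$$Y=\Pi X+U+R\ell,\qquad Y_C\ge0,\quad \ell\ge0,\quad \ell^\top Y_C=0, \tag{2.3}$$

which has a unique solution. We call $\theta=(\Pi,R)$ the *reduced form*, and write $\theta_0$ for its true value when a distinction is needed.

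**Assumption 2.2 (sampling).** One of the following holds.

- *Cross-section.* We observe $(Y,X)$, and $\eta$ is independent of $X$.
- *Panel.* We observe $(Y_t,X_t)$ for $t=1,2$, both satisfying (2.1). The error vectors of the two periods have the same conditional distribution given $(X_1,X_2)$.

The panel case allows fixed effects that depend on the regressors. It contains the cross-section case, by pairing independent observations. From here on, the subscripts $s,t$ on data refer to the two members of a pair.

A *structure* is a pair $(\Gamma,B)$ and an error distribution satisfying Assumptions 2.1 and 2.2. A parameter is *identified* if it takes the same value in all structures that generate the distribution of the data. The assumptions of Section 3 are imposed on the true structure only.

### 2.2 M-Estimation from Trimmed Residuals

For a candidate $\theta$, put $a_t=-\Pi X_t$ and $V_t=Y_t+a_t$. Thus $a_{tj}$ is the floor of the residual $V_{tj}$ for $j\in C$. Define the projections

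$$\pi_0v=v,\qquad \pi_jv=v-v_jr_j\quad(j\in C).$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\kappa_j(v)=1-\chi(v_j-a_{1j})\chi(v_j-a_{2j})$, define

$$w_0(v)=\prod_{t=1}^2\prod_{k\in C}\chi(v_k-a_{tk}),$$

$$w_j(v)=\kappa_j(v)\prod_{s,t=1}^2\ \prod_{\epsilon=0}^1\ \prod_{k\in C\setminus\{j\}}\chi\big((\pi_jv)_k+(a_{sj}+\epsilon)r_{kj}-a_{tk}\big). \tag{2.4}$$

The weight $w_0$ selects residuals that would be uncensored in both periods. The weight $w_j$ selects a tube in direction $r_j$ that crosses the $j$th floors while staying above the others.

We use the bounded loss functions

$$\rho(z)=\int(1-\cos\xi^\top z)\,\Lambda(d\xi),$$

where $\Lambda$ is a probability measure on $\mathbb R^{2p+G}$ with full support and finite fourth moments. An example is the redescending Welsch loss $\rho(z)=1-e^{-\|z\|^2/2}$.

Given $n$ i.i.d. pairs, let $Z_{jit}=(X_{i1},X_{i2},\pi_jV_{it})$ and $w_{jit}=w_j(V_{it})$. The estimator $\hat\theta_n$ minimises

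$$Q_n(\theta)=\frac1{n^2}\sum_{j\in\{0\}\cup C}\ \sum_{i,l=1}^n\ \sum_{s,t=1}^2(-1)^{s+t}w_{jis}w_{jlt}\{1-\rho(Z_{jis}-Z_{jlt})\} \tag{2.5}$$

over a set $\Theta$ of pairs $(\Pi,R)$ with $r_{jj}=1$. Neither $\chi$ nor $\rho$ changes with $n$.

## 3 Identification and Asymptotic Properties

### 3.1 Identification for Every Error Distribution with Full Support

**Assumption 3.1.** The data are a cross-section, $\eta$ has support $\mathbb R^G$, the support of $X$ has an interior point, and $\Pi_C$ has rank $q$.

For $k\in C$, consider the vectors $g_k^+=e_k$ and $g_k^-=-R_Ce_k$ in $\mathbb R^C$. Choose one of them, call it $g_k$, and call the other $\bar g_k$. The chosen vectors form a basis, so the equations

$$\bar g_k=-\sum_jM_{jk}\,g_j \tag{3.1}$$

define a matrix $M$. There is one such matrix for each of the $2^q$ censoring regimes. Call $M$ *transitive* if $M_{ij}M_{jk}\neq0$ implies $M_{ik}\ne0$.

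**Assumption 3.2.** Either (a) every matrix in (3.1) is transitive, or (b) the off-diagonal entries of $R_C^{-1}$ are nonpositive.

**Theorem 3.1.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2, $(\Pi,R)$ is identified.*

**Proof.** See Appendix A.2. ∎

**Remark 3.1.** Assumption 3.2 holds in each of the following cases.

- *At most two outcomes are censored.* Condition (a) is then automatic.
- *$\Gamma$ lies outside a set of Lebesgue measure zero.* Each off-diagonal entry $M_{jk}$ is a rational function of $\Gamma$, and equals $\pm\epsilon$ at $\Gamma=\epsilon e_je_k^\top$. Hence all entries are nonzero for almost every $\Gamma$.
- *$\Gamma\ge0$ has spectral radius below one,* with any pattern of zeros. Up to positive row factors, $R_C^{-1}$ equals $I-\Gamma_{CC}-\Gamma_{CD}(I-\Gamma_{DD})^{-1}\Gamma_{DC}$, where $D=C^c$. This gives (b).

### 3.2 Identification from Two Regressor Values and in Panels

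Let $H_0=\mathbb R^G$ and $H_j=\{v:v_j=0\}$ for $j\in C$. For $j\in\{0\}\cup C$, put

$$F_j(N)=\{v\in H_j:\ v_k>N\text{ for all }k\in C\setminus\{j\}\}.$$

A finite measure $\nu$ on $H_j$ is *flat along* $h\in H_j\setminus\{0\}$ if there is an $N$ such that $\int\partial_h\phi\,d\nu=0$ for all $\phi\in C_c^\infty(F_j(N))$. In words, $\nu$ is exactly constant in direction $h$ throughout an upper orthant.

For $z\in H_j$ and $a<b$, the distribution of $U$ determines the measures

$$\nu_0^z(O)=\int_0^1\mathbb P(U+sz\in O)\,ds,\qquad \nu_j^{z,a,b}(O)=\int_a^b\mathbb P(U_j<s,\ U-U_jr_j+sz\in O)\,ds. \tag{3.2}$$

The distribution is *regular* if, for all $j$, $a<b$, $h\in H_j\setminus\{0\}$ and $z\in\{0,h\}$, the corresponding measure is not flat along $h$. Result A.1 establishes three facts.

- If $q=1$, every distribution with full support is regular.
- For any $q$, a distribution is regular if its characteristic function decays exponentially and it has a moment of some positive order. This covers nondegenerate normal, Student and Cauchy errors and their finite mixtures. It also covers their sums with any conditionally independent fixed effect having such a moment.
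- The densities that are not regular form a meagre subset of all densities, in the $L^1$ metric.

**Assumption 3.3.** $X_2-X_1$ is not concentrated on a proper linear subspace, and $\Pi_j\ne0$ for each $j\in C$.

**Assumption 3.4.** The conditional distribution of $U_t$ given $(X_1,X_2)$ is almost surely regular.

**Theorem 3.2.** *Under Assumptions 2.1, 2.2, 3.3 and 3.4, $(\Pi,R)$ is identified.*

**Proof.** See Appendix A.3. ∎

**Remark 3.2.** Assumption 3.3 allows $p=1$ with $X$ binary, however large $G$ is. In a panel, $X_t$ may be just a time dummy. Some shift is indispensable: if $\Pi=0$, then any coherent $\Gamma$ reproduces the data on taking $U=Y$.

### 3.3 The Rank Condition

Suppose that equation $k$ is known to contain only the endogenous regressors in a set $J\not\ni k$. Suppose also that it is known to exclude the exogenous regressors in a set $\mathcal I$, which may be empty. The other equations may have their own exclusion restrictions. Let

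$$\Omega=\big[(\Pi e_i)_{i\in\mathcal I},\ \ (r_j)_{j\in C\setminus\{k\}}\big].$$

**Theorem 3.3.** *Under the conditions of Theorem 3.1 or of Theorem 3.2, the coefficients of equation $k$ are identified if and only if*

$$\operatorname{rank}\Omega_J=|J|. \tag{3.3}$$

*Condition (3.3) always holds when $J\subseteq C$. In particular, if all outcomes are censored, then $(\Gamma,B)$ is identified without any exclusion restriction.*

**Proof.** See Appendix A.3. ∎

**Remark 3.3.** Without the columns $r_j$, condition (3.3) is the classical rank condition. When it holds, the coefficients on $Y_J$ are $\Omega_k\Omega_J^\top(\Omega_J\Omega_J^\top)^{-1}$, and $b_k^\top=A_k\Pi$. Both are smooth functions of $\theta$.

### 3.4 Consistency and Asymptotic Normality

**Assumption 3.5.** The regressors are bounded, $\Theta$ is compact, and $\theta_0$ is interior to $\Theta$ in the coordinates given by the free entries of $(\Pi,R)$.

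Let $\mathcal H=L^2(\Lambda;\mathbb C^{q+1})$, with the real part of the usual inner product. Define $m_i(\theta)\in\mathcal H$ by

$$m_i(\theta)_j(\xi)=\sum_{t=1}^2(-1)^tw_{jit}\exp(\mathrm i\,\xi^\top Z_{jit}).$$

Write $m=\mathbb Em_i$ and $\bar m_n=n^{-1}\sum_im_i$, so that $Q_n=\|\bar m_n\|^2$. With derivatives taken in the free entries of $\theta$, put

$$\Sigma_{ab}=\langle\partial_am(\theta_0),\partial_bm(\theta_0)\rangle,\qquad \psi_{ia}=\langle\partial_am(\theta_0),m_i(\theta_0)\rangle,\qquad \mathbb D=\mathbb E\,\psi_i\psi_i^\top.$$

Let $\hat\Sigma$ and $\hat{\mathbb D}$ be obtained by replacing $m$, $\theta_0$ and $\mathbb E$ with $\bar m_n$, $\hat\theta_n$ and the sample mean.

**Theorem 3.4.** *Under the conditions of Theorem 3.2 and Assumption 3.5, $\hat\theta_n\to\theta_0$ almost surely, $\Sigma$ is positive definite, $\psi_i$ is bounded, and*

$$\sqrt n(\hat\theta_n-\theta_0)=-\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_P(1)\ \xrightarrow{D}\ \mathbb N(0,\Sigma^{-1}\mathbb D\Sigma^{-1}).$$

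*Moreover, $\hat\Sigma$ and $\hat{\mathbb D}$ are consistent.*

**Proof.** See Appendix A.4. ∎

By Remark 3.3 and the delta method, the coefficients of every equation satisfying (3.3) then have $\sqrt n$-consistent, asymptotically normal estimators.

## 4 Examples

### 4.1 Hours and Wages

In (1.1), coherency means $\gamma_{12}\gamma_{21}<1$, and $r_1=(1,\gamma_{21})^\top$. Suppose that the errors have full support and Assumption 3.3 holds. Since $q=1$, Theorem 3.2 identifies the feedback $\gamma_{21}$ with no further condition on the errors. Consequently no triangular model with errors independent of $X$ can reproduce data generated with $\gamma_{21}\ne0$.

By Theorem 3.3, the wage effect $\gamma_{12}$ still requires an instrument when the wage is uncensored. If both outcomes have floors, as with the hours of two spouses, then $r_2=(\gamma_{12},1)^\top$. Under Assumption 3.1 both effects are then identified without instruments.

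### 4.2 Regularity Cannot Be Dropped with a Binary Regressor

Let $G=q=2$ and $X\in\{0,1\}$. Take $\Pi=(d_1,d_2)^\top$ near $(1,1)^\top$ with $d_1+d_2=2$, and take $\gamma_{12},\gamma_{21}$ near zero. Let $\zeta$ have two independent standard Laplace coordinates, with positive and negative parts $\zeta^\pm$. Put

$$U=\zeta^+-R\zeta^--\Pi,$$

which has full support. When $X=1$, the outcome is $\zeta^+$ whatever the parameters are.

When $X=0$, the interior density is $\frac14e^{-2-y_1-y_2}$. The density at a boundary point $(0,y)$ is the integral of the density of $U$ along the ray $(0,y)-\ell r_1$, $\ell\ge0$. Splitting the ray at $\ell=d_1$ gives

$$\tfrac14e^{-2-y}\beta(d_1,\gamma_{21}),\qquad \beta(d,\gamma)=\int_0^de^{(1+\gamma)\ell}\,d\ell+e^{(1+\gamma)d}.$$

The other boundary has density $\frac14e^{-2-y}\beta(d_2,\gamma_{12})$, and the origin carries the remaining mass.

Both partial derivatives of $\beta$ are positive at $(1,0)$. Hence there is a strictly decreasing function $\gamma(d)$ near $d=1$ with $\beta(d,\gamma(d))=\beta(1,0)$. The structures with $\gamma_{21}=\gamma(d_1)$ and $\gamma_{12}=\gamma(2-d_1)$ are all observationally equivalent. Thus one binary regressor can fail even under independent Laplace errors. Theorem 3.1 shows that two continuous regressors with $\operatorname{rank}\Pi=2$ restore identification.

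## 5 Conclusion

Under the conditions of Theorem 3.1 or 3.2, a censored endogenous regressor does not need an instrument. The identifying information comes from the movement of probability across the boundary, and no parametric error distribution is needed to extract it.

The results rely on linearity, on Assumption 2.2, and on the observed outcome rather than its latent version entering the other equations. We do not know whether Assumption 3.2 can be removed from Theorem 3.1, or which rates are attainable for error distributions that are not regular. We make no claim about efficiency or finite-sample performance.

## A Appendix

### A.1 The Moment Conditions

Fix $x=(x_1,x_2)$, and let $U$ have the common conditional distribution of the two reduced-form errors. For bounded measurable $\phi$ on $H_j$, define

$$\mathbb J_j(\theta,\phi\mid x)=\mathbb E\big[w_j(V_2)\phi(\pi_jV_2)-w_j(V_1)\phi(\pi_jV_1)\ \big|\ (X_1,X_2)=x\big].$$

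At the true parameter, for a fixed $j\in C$, put $V_t^*=U_t+(a_{tj}-U_{tj})^+r_j$. This is the residual that would result if only the $j$th floor were present. We use the following observation.

> (∗) If either $v=V_t$ or $v=V_t^*$ satisfies $v_k>a_{tk}$ for all $k\in C\setminus\{j\}$, then $V_t=V_t^*$.

In the first case all multipliers other than $\ell_j$ vanish, which forces $\ell_j=(a_{tj}-U_{tj})^+$. In the second case $V_t^*-a_t$ solves (2.3), whose solution is unique.

**Lemma A.1.** *If $\theta$ is the reduced form of any structure generating the data, then for almost every $x$ we have $\mathbb J_j(\theta,\phi\mid x)=0$ for all $j$ and $\phi$.*

**Proof.** Work within that structure. By Assumption 2.2 it suffices to prove

$$w_j(V_t)\phi(\pi_jV_t)=w_j(U_t)\phi(\pi_jU_t). \tag{A.1}$$

If $w_0$ is nonzero at $V_t$ or at $U_t$, then no floor binds and $V_t=U_t$. This proves the case $j=0$.

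Let $j\in C$, and suppose that $w_j(v)\ne0$ for $v=V_t$ or $v=V_t^*$. Then $a_{tj}\le v_j\le\max_sa_{sj}+1$. Hence $v$ is a convex combination of the four points $\pi_jv+(a_{sj}+\epsilon)r_j$. By (2.4), each of these has $k$th coordinate above $a_{tk}$ for all $k\in C\setminus\{j\}$, and (∗) gives $V_t=V_t^*$.

We may therefore replace $V_t$ by $V_t^*$ on the left of (A.1). Now $\pi_jV_t^*=\pi_jU_t$. Also $\kappa_j(V_t^*)=\kappa_j(U_t)$, because $\kappa_j(v)=1$ whenever $v_j\le\max_sa_{sj}$. This proves (A.1). ∎

**Lemma A.2.** *Let $\theta$ and $x$ range over bounded sets. There is an $N$ such that the following hold for $\phi\in C_c^\infty(F_j(N))$, where the measures (3.2) are those of the true structure.*

*(i) With $h_1=(\Pi_0-\Pi)x_1$ and $h=(\Pi_0-\Pi)(x_2-x_1)$,*

$$\mathbb J_0(\theta,\phi\mid x)=\int\partial_h\phi(v+h_1)\,\nu_0^h(dv).$$

*(ii) Suppose that $\Pi=\Pi_0$, $j\in C$ and $a_{1j}<a_{2j}$. Let $r_j^0$ be the true value of $r_j$, and put $h=r_j^0-r_j$. Then*

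$$\mathbb J_j(\theta,\phi\mid x)=\int\partial_h\phi\ d\nu_j^{h,a_{1j},a_{2j}}.$$

*If $a_{1j}>a_{2j}$, the endpoints are exchanged and the sign is reversed.*

**Proof.** (i) For large $N$, $w_0=1$ on $F_0(N)$. If either $V_t$ or $U_t+(\Pi_0-\Pi)x_t$ lies in $F_0(N)$, then no floor binds and the two vectors coincide. Therefore

$$\mathbb J_0=\mathbb E[\phi(U+h_1+h)-\phi(U+h_1)],$$

and the fundamental theorem of calculus gives the claim.

(ii) For large $N$, $w_j(v)=\kappa_j(v)$ whenever $\pi_jv\in F_j(N)$. Suppose that $\kappa_j(v)\phi(\pi_jv)\neq0$ for $v=V_t$ or $v=V_t^*$. Then $v_j$ is bounded, so $v_k=(\pi_jv)_k+v_jr_{kj}>a_{tk}$ for $k\in C\setminus\{j\}$. By (∗), we may again replace $V_t$ by $V_t^*$.

We have $\pi_jV_t^*=U_t-U_{tj}r_j^0+\max(U_{tj},a_{tj})h$. Subtracting the two periods gives

$$\mathbb J_j=\mathbb E\Big[\kappa_j(U)\int_{a_{1j}}^{a_{2j}}\mathbb 1(U_j<s)\,\partial_h\phi(U-U_jr_j^0+sh)\,ds\Big].$$

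Finally, $\kappa_j(U)=1$ wherever the indicator is nonzero. ∎

**Lemma A.3.** *Let Assumption 3.3 hold. Suppose that, for almost every $x$, $\mathbb J_j(\theta,\phi\mid x)=0$ for all $j$ and all $\phi\in C_c^\infty(H_j)$. Then $\theta=\theta_0$ in each of the following cases:*

*(i) Assumption 3.4 holds;*

*(ii) the conditional error distributions have full support, and $\Pi_C$ and $R_C$ equal their true values.*

**Proof.** By Lemma A.2(i), for almost every $x$, either $h=(\Pi_0-\Pi)(x_2-x_1)$ is zero or $\nu_0^h$ is flat along $h$. Flatness is excluded by regularity in case (i). In case (ii) it is excluded by Result A.1(i), because $h_C=0$. Hence $h=0$ almost surely, and $\Pi=\Pi_0$.

For each $j\in C$, Assumption 3.3 now gives $a_{1j}\ne a_{2j}$ with positive probability. The same argument with Lemma A.2(ii) gives $r_j=r_j^0$. ∎

### A.2 Proof of Theorem 3.1

Let $(\tilde\Pi,\tilde R,\tilde U)$ belong to an observationally equivalent structure. Assumption 3.1 implies Assumption 3.3. By Lemmas A.1 and A.3(ii), it is therefore enough to show that $\tilde\Pi_C=\Pi_C$ and $\tilde R_C=R_C$. The rows of (2.3) in $C$ form a closed system, so we discard the other rows and drop the subscript $C$.

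**Step 1: Smoothing.** In both structures, the distribution of the outcome at $X=x$ is weakly continuous in $x$. The two distributions therefore agree at every point of some open ball.

Let $\omega$ be independent of the errors, with a smooth density supported near the origin of $\mathbb R^p$. Replace $U$ by $U+\Pi\omega$ and $\tilde U$ by $\tilde U+\tilde\Pi\omega$. The outcome distributions still agree on a smaller ball. Since $\Pi$ has rank $q$, the new $U$ has a density $f=\mu*\varrho$, where $\mu$ is the original distribution and $0\le\varrho\in C_c^\infty$. Full support gives $f>0$ everywhere.

Call the vectors $g_k^\pm$ *generators*, and write $\bar g$ for the generator paired with $g$. A *cell* is a set of generators containing no pair. By (2.2), every $u\in\mathbb R^q$ is a strictly positive combination of the elements of exactly one cell, denoted $\sigma(u)$. By continuity, $\sigma(u')\supseteq\sigma(u)$ for $u'$ near $u$.

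For a cell $\sigma$ and $z\in\mathbb R^q$, define

$$\Phi_\sigma(z)=\int_{[0,\infty)^\sigma}f\Big(\sum_{g\in\sigma}t_gg-z\Big)\,dt,\qquad \Phi_\varnothing(z)=f(-z).$$

These functions are finite, positive and smooth, and

$$\partial_g\Phi_\sigma=\Phi_{\sigma\setminus\{g\}}>0\qquad(g\in\sigma). \tag{A.2}$$

To check smoothness and the identity, first replace $f$ by a translate of $\varrho$. All derivatives are then bounded uniformly in the translate, because the elements of a cell are linearly independent. Now integrate with respect to $\mu$.

For $S\subseteq C$, put

$$\tau_S=\{g_k^-:k\in S\}\cup\{g_k^+:k\notin S\},\qquad d_S=\det R_{SS},\qquad d_\varnothing=1.$$

When $\Pi x=z$, the probability that exactly the outcomes in $S$ are zero is $p_S(z)=d_S\Phi_{\tau_S}(z)$.

Suppose that $\tilde\Pi v=0$ but $u=\Pi v\ne0$. Choose $S$ with $\tau_S\supseteq\sigma(u)$. Then $\partial_up_S>0$ by (A.2), whereas the second structure says that moving $x$ along $v$ has no effect. Thus $\ker\tilde\Pi\subseteq\ker\Pi$. Counting dimensions gives equality, so $\tilde\Pi=T\Pi$ for an invertible matrix $T$. Put

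$$\tilde g_k^+=T^{-1}e_k,\qquad \tilde g_k^-=-T^{-1}\tilde r_k,\qquad \delta_g=\tilde g-g.$$

We must show that every $\delta_g$ vanishes.

**Step 2: The principal minors agree.** Fix $k\notin S$. On the event that exactly the outcomes in $S$ are zero, the $k$th outcome has a continuous sub-probability density. Its limit at zero is

$$b_{S,k}(z)=d_S\,\Phi_{\tau_S\setminus\{g_k^+\}}(z).$$

By (A.2),

$$\partial_{g_k^+}p_S=b_{S,k},\qquad \partial_{g_k^-}p_{S\cup\{k\}}=\frac{d_{S\cup\{k\}}}{d_S}\,b_{S,k}. \tag{A.3}$$

The same computation applies to the second structure, using the smoothed density of $T^{-1}\tilde U$; it does not require that density to be positive. It yields (A.3) with $\tilde g_k^\pm$ and $\tilde d_S=\det\tilde R_{SS}$. The functions $p_S$ and $b_{S,k}$ are the same in both structures on an open set $\mathcal O$ of values of $z$. On $\mathcal O$ we therefore have

$$(\partial_{\tilde g_k^+}-\partial_{g_k^+})\Phi_{\tau_S}=0,\qquad (\partial_{\tilde g_k^-}-\lambda_{S,k}\partial_{g_k^-})\Phi_{\tau_{S\cup\{k\}}}=0, \tag{A.4}$$

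where $\lambda_{S,k}=\tilde d_{S\cup\{k\}}d_S/(\tilde d_Sd_{S\cup\{k\}})$.

Differentiate the second equation along all generators of $\tau_{S\cup\{k\}}$ other than $g_k^-$. This gives

$$\partial_{\tilde g_k^-}\Phi_{\{g_k^-\}}=\lambda_{S,k}\Phi_\varnothing.$$

Hence $\lambda_{S,k}$ does not depend on $S$. Since $\lambda_{\varnothing,k}=1$, all these ratios equal one, and $\tilde d_S=d_S$ for every $S$.

Equation (A.4) now says that $\partial_{\delta_g}\Phi_{\tau_S}=0$ whenever $g\in\tau_S$. If a cell $\sigma$ does not contain $\bar g$, then $\sigma\cup\{g\}$ lies in some $\tau_S$, and $\Phi_\sigma$ is a derivative of $\Phi_{\tau_S}$. Thus $\partial_{\delta_g}\Phi_\sigma=0$ as well.

Fix $z_0\in\mathcal O$, and for $u\ne0$ put $c_u=\nabla\Phi_{\sigma(u)}(z_0)$. We have shown that

$$c_u^\top u>0,\qquad c_u^\top\delta_g=0\quad\text{whenever }\bar g\notin\sigma(u). \tag{A.5}$$

**Step 3: A topological consequence.** Call $g$ *moved* if $\delta_g\ne0$.

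*Claim.* Let $\mathcal E$ be a nonempty set of moved generators, and let $L=\operatorname{span}\{\delta_g:g\in\mathcal E\}$. Let $v\in L$ satisfy $v^\top\delta_g\ne0$ for all $g\in\mathcal E$. Then there is a unit vector $u\in L$ such that $v^\top u>0$ and $\bar g\in\sigma(u)$ for all $g\in\mathcal E$.

To prove this, let $\mathbb S$ be the unit sphere of $L$. Each $w\in\mathbb S$ has the open neighbourhood

$$O_w=\{u\in\mathbb S:\ \sigma(u)\supseteq\sigma(w),\ c_w^\top u>0\}.$$

Take a finite subcover $(O_{w_i})$ and a subordinate partition of unity $(\alpha_i)$. Let $c(u)$ be the orthogonal projection of $\sum_i\alpha_i(u)c_{w_i}$ onto $L$. Then $c$ is continuous and $c(u)^\top u>0$. By (A.5), $c(u)^\top\delta_g=0$ whenever $g\in\mathcal E$ and $\bar g\notin\sigma(u)$.

The segment from $u$ to $c(u)$ avoids the origin. Hence $u\mapsto c(u)/\|c(u)\|$ is homotopic to the identity of $\mathbb S$, and is therefore onto. Choose $u$ such that $c(u)$ is a positive multiple of $v$. This $u$ has the required properties.

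**Step 4: A basis of unmoved generators.** Suppose, for a contradiction, that some generator is moved. Apply the Claim to the set of all moved generators. Their partners lie in one cell, so no pair has both members moved. We may thus choose an unmoved $g_k\in\{g_k^+,g_k^-\}$ for every $k$. Let $M$ be the corresponding matrix (3.1).

We can arrange that $M$ is transitive. Under Assumption 3.2(a) this is given. Under (b), suppose that $g_k^+$ is moved. The Claim with $\mathcal E=\{g_k^+\}$ gives $g_k^-\in\sigma(u)$ for both choices $u=\pm\delta_{g_k^+}$. Writing $u=y-R\ell$ as in (2.2), we have $y_k=0<\ell_k$, and so

$$(R^{-1}u)_k=\sum_{j\ne k}(R^{-1})_{kj}y_j-\ell_k<0.$$

This cannot hold for both signs. Hence we may take $g_k=g_k^+$ for all $k$, so that $M=R$.

A P-matrix with nonpositive off-diagonal entries is a positive multiple of $I-W$, where $W\ge0$ has spectral radius below one (Berman and Plemmons, 1994, Chapter 6). Applied to $R^{-1}$, this shows that $R$ is a positive multiple of $\sum_{n\ge0}W^n$, which is transitive.

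From now on, coordinates are taken in the basis $(g_k)$. Define $\tilde M$ by (3.1) for the second structure, which has the same basis. Both $M$ and $\tilde M$ are P-matrices by (2.2). In the representation $u=s-Mt$, we have $s_k>0$ exactly when $g_k\in\sigma(u)$.

A principal minor of $M$ is the ratio of the absolute determinants of two maximal cells, and so is a ratio of two of the numbers $d_S$. The corresponding minor of $\tilde M$ is the same ratio of the $\tilde d_S$, since the factor $|\det T|^{-1}$ cancels. Step 2, applied to minors of orders one and two, gives

$$M_{jk}M_{kj}=\tilde M_{jk}\tilde M_{kj}\qquad\text{for all }j,k. \tag{A.6}$$

**Step 5: The contradiction.** The coordinates of $\delta_{\bar g_j}$ form the $j$th column of $M-\tilde M$. Let $E\ne\varnothing$ be the set of indices of the nonzero columns.

Write $k\preceq j$ if $M_{jk}\neq0$. This relation is reflexive and transitive. Choose $j_0$ minimal in $E$, and put

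$$K=\{k:k\preceq j_0\},\qquad K_1=K\cap E,\qquad K_0=K\setminus E.$$

Transitivity gives $M_{ki}=0$ for $k\in K$ and $i\notin K$.

Let $j\in K_1$ and $k\in K_0$. Minimality gives $k\preceq j_0\preceq j$, so $M_{jk}\neq0$. Since $k\notin E$, we have $\tilde M_{jk}=M_{jk}$, and (A.6) yields $\tilde M_{kj}=M_{kj}$. Therefore every vector $u$ in

$$L=\operatorname{span}\{\delta_{\bar g_j}:j\in K_1\}$$

has $u_{K_0}=0$.

Suppose that $u=s-Mt\in L$ and that $g_j\in\sigma(u)$ for all $j\in K_1$. Then $t_{K_1}=0$, so $0=s_{K_0}-M_{K_0K_0}t_{K_0}$. Uniqueness in (2.2) gives $t_{K_0}=0$. Consequently

$$u_{K_1}=s_{K_1}>0. \tag{A.7}$$

Let $v_0\in L$ represent the functional $u\mapsto\sum_{j\in K_1}u_j$ on $L$. Choose $v_n\to-v_0$ in $L$, with no $v_n$ orthogonal to any $\delta_{\bar g_j}$, $j\in K_1$. The Claim and (A.7) provide unit vectors $u^n\in L$ with $u^n_{K_1}>0$ and $v_n^\top u^n>0$.

A limit point $u$ of this sequence is a unit vector of $L$ with $u_{K_1}\ge0$ and $\sum_{j\in K_1}u_j\le0$. Thus $u_K=0$. Its representation satisfies $0=s_K-M_{KK}t_K$, so $s_K=0$.

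Hence $g_j\notin\sigma(u)$ for every $j\in K_1$. By (A.5), $c_u$ is orthogonal to $L$. But $u\in L$ and $c_u^\top u>0$, a contradiction.

No generator is moved. Therefore $T=I$, $\tilde\Pi=\Pi$ and $\tilde R=R$. ∎

### A.3 Proofs of Theorems 3.2 and 3.3

Theorem 3.2 follows from Lemmas A.1 and A.3(i). ∎

For Theorem 3.3, a coherent pair $(\tilde\Gamma,\tilde B)$ belongs to an observationally equivalent structure if and only if its reduced form is $(\Pi,R)$. Necessity is Theorem 3.1 or 3.2. For sufficiency, take $\tilde\eta=\tilde AU$.

Equality of the reduced forms means that

$$\tilde B=\tilde A\Pi,\qquad (\tilde Ar_j)_i=0\quad(j\in C,\ i\ne j).$$

These conditions restrict each row separately. Let $\tilde\gamma$ be the coefficients on $Y_J$ in row $k$. Together with the exclusion restrictions, the conditions on that row are

$$\Omega_k=\tilde\gamma^\top\Omega_J,\qquad \tilde b_k^\top=\tilde A_k\Pi.$$

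Under (3.3) they have a unique solution. Otherwise they have other solutions arbitrarily close to the true one. Leaving the remaining rows unchanged, these give coherent structures, because coherency is an open condition.

Finally, if $J\subseteq C$, then $\Omega_J$ contains $R_{JJ}$. This is a principal submatrix of a P-matrix and is nonsingular. ∎

### A.4 Proof of Theorem 3.4

**Step 1: Bounds.** In the first two derivatives of $w_j(V_t)\exp(\mathrm i\xi^\top Z_{jt})$ with respect to $\theta$, the only potentially unbounded function of the data is $V_{tj}$, for $j\in C$. It satisfies $V_{tj}\ge a_{tj}$, and the whole expression vanishes locally when $V_{tj}>\max_sa_{sj}+1$. Hence derivatives of order $d\le2$ are bounded by a constant times $(1+\|\xi\|)^d$.

It follows that $m_i$ and its first derivatives are bounded and Lipschitz as maps into $\mathcal H$, uniformly in the data. The strong law in a separable Hilbert space and compactness of $\Theta$ give $\bar m_n\to m$ and $\partial_a\bar m_n\to\partial_am$, uniformly and almost surely.

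**Step 2: Consistency.** Lemma A.1 gives $m(\theta_0)=0$. Conversely, suppose that $m(\theta)=0$. Each component is continuous in $\xi$ and $\Lambda$ has full support, so it vanishes for every $\xi$. Fourier inversion gives

$$\mathbb E[\alpha(X_1,X_2)\,\mathbb J_j(\theta,\phi\mid X_1,X_2)]=0$$

for all smooth compactly supported $\alpha$ and $\phi$. Using a countable dense family of functions $\phi$, we obtain the hypothesis of Lemma A.3. Hence $\theta=\theta_0$.

The continuous function $\|m\|^2$ thus has the unique minimiser $\theta_0$ on $\Theta$. Step 1 gives $\hat\theta_n\to\theta_0$ almost surely.

**Step 3: Nonsingularity.** Suppose that the derivative of $m$ at $\theta_0$ vanishes in a direction $(\dot\Pi,\dot R)$. The inversion argument of Step 2 shows that the corresponding derivative of $\mathbb J_j(\cdot,\phi\mid x)$ vanishes for almost every $x$ and all test functions $\phi$.

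Differentiating Lemma A.2(i) gives $\int\partial_h\phi\,d\nu_0^0=0$ for $\phi\in C_c^\infty(F_0(N))$, where $h=\dot\Pi(x_2-x_1)$. Regularity and Assumption 3.3 imply $\dot\Pi=0$.

We may then differentiate Lemma A.2(ii). On the event $a_{1j}\ne a_{2j}$, this gives $\int\partial_{\dot r_j}\phi\,d\nu_j^{0,a,b}=0$, where $a<b$ are the two floors. Regularity implies $\dot r_j=0$. The Gram matrix $\Sigma$ is therefore positive definite.

**Step 4: The limit distribution.** Eventually $\hat\theta_n$ is interior to $\Theta$, and $\langle\partial_a\bar m_n(\hat\theta_n),\bar m_n(\hat\theta_n)\rangle=0$ for each $a$. By Step 1,

$$\bar m_n(\hat\theta_n)=\bar m_n(\theta_0)+\sum_b\{\partial_bm(\theta_0)+o_P(1)\}(\hat\theta_n-\theta_0)_b.$$

Also $\mathbb E\|\bar m_n(\theta_0)\|^2=O(1/n)$. Substitution gives

$$\{\Sigma+o_P(1)\}\sqrt n(\hat\theta_n-\theta_0)=-n^{-1/2}\sum_i\psi_i+o_P(1).$$

The $\psi_i$ are i.i.d., centred and bounded, so the central limit theorem applies. Consistency of $\hat\Sigma$ and $\hat{\mathbb D}$ follows from the uniform convergence and Lipschitz bounds of Step 1. ∎

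### A.5 Auxiliary Result

**Result A.1.**

*(i) If $U$ has full support, no measure in (3.2) is flat along a direction $h$ with $h_C\ge0$ or $h_C\le0$. In particular, the distribution is regular if $q=1$.*

*(ii) Suppose that $|\mathbb Ee^{\mathrm i\xi^\top U}|\le Ke^{-c\|\xi\|}$ and $\mathbb E\|U\|^\epsilon<\infty$ for some $K,c,\epsilon>0$. Then the distribution is regular.*

*(iii) For each $R$, the densities that are not regular form a meagre set in the $L^1$ metric.*

**Proof.** (i) Each measure $\nu$ in (3.2) has full support in $H_j$. Suppose that it is flat along $h$. Replacing $h$ by $-h$ if necessary, assume $h_C\ge0$.

Take a nonzero $\phi\ge0$ in $C_c^\infty(F_j(N))$. Its translates $\phi(\cdot-th)$, $t\ge0$, are also supported in $F_j(N)$. Hence $\int\phi(v-th)\,\nu(dv)$ is constant in $t\ge0$. It is positive at $t=0$ and tends to zero as $t\to\infty$, a contradiction.

(ii) We show that each $\nu$ has an exponentially decaying Fourier transform. For $\nu_0^z$ this is immediate.

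For $j\in C$, the pair $(U_j,\pi_jU)$ is an invertible linear image of $U$, so its characteristic function decays exponentially. By Fourier inversion in the first coordinate, the complex measure $\mathbb E[\mathbb 1(U_j\in\cdot)e^{\mathrm i\xi^\top\pi_jU}]$, $\xi\in H_j$, has a density bounded by $K'e^{-c'\|\xi\|}$. For all $s$ and all $t>0$,

$$\big|\mathbb E[\mathbb 1(U_j<s)e^{\mathrm i\xi^\top\pi_jU}]\big|\le2tK'e^{-c'\|\xi\|}+t^{-\epsilon}\,\mathbb E|U_j|^\epsilon.$$

Taking $t=e^{c'\|\xi\|/2}$ and integrating over $s\in[a,b]$ gives the required decay.

Thus $\nu$ has a real-analytic density. If it were flat along $h$, its derivative along $h$ would vanish on an open set and hence everywhere. This is impossible for a nonzero integrable density.

(iii) Fix $j$, an integer $N$, one of the choices $z=0$ or $z=h$, and a compact set of triples $(h,a,b)$ with $h\ne0$ and $a<b$. Consider the densities for which the measure is flat on $F_j(N)$ for some triple in that set.

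These densities form a closed set, because $\int\partial_h\phi\,d\nu$ is jointly continuous in the density and the triple. By (ii), the set contains no finite normal mixture. Such mixtures are dense, so the set has empty interior. Countably many sets of this kind cover all densities that are not regular. ∎
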